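# On the Convergence of AlphaZero for Episodic MDPs: An Exponential Search Budget Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero is a Monte Carlo reinforcement learning algorithm. It selects actions by tree search, trains a policy on the visit counts of the search, and trains a value function on episodic returns. One might expect that, with a tabular representation and unlimited training, a moderate number of simulations per move is enough to solve any finite-horizon MDP. We show that this is false. For every large budget of $N$ simulations per move, we construct an acyclic MDP of horizon $O(\log N)$ whose optimal value is at least $0.99$. Almost surely, and from every initialization, the expected return of AlphaZero on this MDP is eventually at most $0.01$. A second version of the MDP has only $O(\log^2N)$ states. We also prove a matching positive result. On every finite acyclic MDP or turn-based zero-sum stochastic game with horizon $H$ and $A$ actions, a budget of $2^{O(H)}\mathrm{poly}(A/\delta)$ makes AlphaZero eventually $\delta$-optimal, almost surely. The worst-case budget for any fixed accuracy is therefore $2^{\Theta(H)}$.

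## 1 Introduction

A basic test for a reinforcement learning (RL) algorithm is whether its tabular version finds an optimal policy when data are unlimited. Q-learning passes this test (Tsitsiklis, 1994). Monte Carlo control with exploring starts passes it on acyclic MDPs (Wang et al., 2022), although it can fail when there are cycles.

AlphaZero (Silver et al., 2017, 2018) is perhaps the best-known algorithm that learns from Monte Carlo returns. Dong, Wang and Ross (2022) study Monte Carlo control with UCB exploration as a simpler relative of it, and they name a general convergence theory for AlphaZero as the longer-term goal.

The central quantity in such a theory is the *budget* $N$, the number of simulations per move. Search alone needs a budget exponential in the horizon (Kearns et al., 2002). Training is meant to remove this cost: the learned values stand in for the unexplored part of the tree, and the learned policy directs the simulations. In this paper we ask whether training does remove it.

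The main contribution is a negative answer (Theorem 1). With a subexponential budget, tabular AlphaZero can lose almost all of the optimal return, forever. The MDP is acyclic, every state is updated infinitely often, and there is no function approximation.

The cause is that the search treats a state differently depending on how many simulations reach it. The agent can therefore plan on taking one action in a state and then take another when it arrives. We show that training can multiply the resulting discrepancy by a constant factor every few steps of the horizon. A discrepancy of order $N^{-1/2}$, created by the exploration noise, then grows to order one within $O(\log N)$ steps.

A second contribution is a positive result showing that the growth is never faster than exponential (Theorem 2). It covers all finite acyclic MDPs and turn-based zero-sum stochastic games. It needs neither exploring starts nor a gap between optimal and suboptimal actions, and its budget does not depend on the number of states.

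## 2 Preliminaries

We consider a finite MDP with initial state $s_0$, terminal state $\tilde s$, at most $A$ actions per state, and deterministic rewards $r(s,a)$. Throughout, we assume the following.

- Every state is reachable from $s_0$, and no path revisits a state.
- The total reward along any path from any state to $\tilde s$ lies in $[0,1]$.

The *height* of a state is the largest number of steps from it to $\tilde s$. The *horizon* $H$ is the height of $s_0$. In a turn-based zero-sum game, each state belongs to a maximizer or to a minimizer. An MDP is the case in which all states belong to the maximizer. The optimal values $V^*$ and $Q^*$ are defined by backward induction.

### 2.1 The AlphaZero Framework

The algorithm stores a distribution $p(s,\cdot)$ over actions and a value $v(s)\in[0,1]$, with $v(\tilde s)=0$. Its parameters are the budget $N$, an exploration constant $c>0$, and a noise weight $\varepsilon\in(0,1/2]$.

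A *search* from $s$ grows a fresh tree whose nodes are paths starting at $s$. Each node is labelled by its last state. A non-root node labelled $s'$ has prior $P=p(s',\cdot)$. The root has prior $P=(1-\varepsilon)p(s,\cdot)+\varepsilon\eta$, where $\eta$ is a fresh symmetric Dirichlet vector. We use only that the coordinates of $\eta$ are exchangeable.

Each of the $N$ simulations descends from the root, selecting actions and sampling transitions. It stops at $\tilde s$ or at the first new node, which is added to the tree. It then *returns* to each node and edge on its path the sum of the rewards from there on, plus $v$ of the last state.

At its $t$-th selection, a node takes an action maximizing the PUCT score

$$q_a+cP_a\frac{\sqrt t}{1+n_a},\tag{1}$$

with any fixed rule for ties. Here $n_a$ counts the earlier selections of $a$ at this node, and $q_a$ is the average value they returned. For the minimizer, $q_a$ is one minus this average. An untried action has $q_a=0$.

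> **Algorithm 1: Tabular AlphaZero**
>
> 1. Initialize $p$ and $v$ arbitrarily.
> 2. For episodes $k=1,2,\dots$:
>    - Start at $s_0$. In each state $s$, run a search, set $\pi_s(a)=n_a/N$ using the root counts, and play an action drawn from $\pi_s$.
>    - After the episode, for each state $s$ in it, let $G$ be the return from $s$ and $j$ the number of episodes that have visited $s$. Update
>
> $$p(s,\cdot)\leftarrow(1-\omega_j)p(s,\cdot)+\omega_j\pi_s,\qquad v(s)\leftarrow(1-\omega_j)v(s)+\omega_jG.$$

The step sizes satisfy $\omega_1=1$, $\omega_j\in(0,1]$, $\sum\omega_j=\infty$ and $\sum\omega_j^2<\infty$. The choice $\omega_j=1/j$ gives the exact minimizer of AlphaZero's unregularized loss on all past data. The targets, the root noise and the proportional sampling of actions follow Silver et al. (2017). Scoring an untried action as a loss follows the pseudocode of Silver et al. (2018).

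Let $p_k,v_k$ be the tables during episode $k$. Given these tables, let $f_k(s,a)$ be the expectation of $\pi_s(a)$. Let $y_k(s)$ and $y_k(s,a)$ be the expected returns of the algorithm from $s$ and from $(s,a)$. Then

$$y_k(s)=\sum_af_k(s,a)\,y_k(s,a).\tag{2}$$

For a set $B$ of actions, $P(B)$, $p_k(s,B)$ and $f_k(s,B)$ denote sums over $B$. **Eventually** means almost surely for all sufficiently large $k$.

### 2.2 Basic Properties

The following lemmas are proved in Appendix A.

**Lemma 1 (Selection counts).** *There is a constant $K_c$, depending only on $c$, such that the following hold at every node.*

*(a) Let $n\ge1$ and $P_a\ge\lambda>0$. Then $a$ has been selected at least $n$ times once the node has made $K_cn^2/\lambda^2$ selections. If the $q$-values of all tried actions stay in a subinterval of $[0,1]$ of length $w$, then $K_c(n+w^2n^2)/\lambda^2$ selections suffice.*

*(b) Let $B$ be a set of actions, $T,n\ge0$ and $\gamma>0$. Suppose that $q_b\le\max_aq_a-\gamma$ whenever an action $b\in B$ with $n_b\ge n$ is selected at a time $t>T$. Then, after $m$ selections,*

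$$\sum_{b\in B}n_b\le T+|B|\lceil n\rceil+cP(B)\sqrt m/\gamma.$$

*(c) The first selection is an action of largest prior. If an untried action $b$ is selected at time $t$ while $q_a\ge0$ and $P_a>0$, then $1+n_a\ge P_a/P_b$ and $t\ge(q_a/(cP_b))^2$.*

**Lemma 2 (Tracking).** *Let $N\ge K_cA^2/\varepsilon^2$. Almost surely, every state is visited infinitely often. For all $s$ and $B$, every limit point of $p_k(s,B)$ lies between $\liminf_kf_k(s,B)$ and $\limsup_kf_k(s,B)$. The same relation holds between $v_k(s)$ and $y_k(s)$. Eventually, all values returned in searches lie in $[0,1]$.*

**Lemma 3 (Two actions).** *In the setting of Lemma 2, let $s$ have two actions $a,b$. Suppose that eventually, for every root prior with $P_b\ge\varepsilon/4$, the expected value of $\pi_s(a)$ is at most $\rho\le1/4$. Then eventually $P_b\ge\varepsilon/4$ for every value of the noise, and $f_k(s,a)\le\rho$.*

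## 3 Related Work

Wang et al. (2022) analyze Monte Carlo control by combining backward induction with the law of large numbers, and Dong et al. (2022) apply this approach to UCB exploration. Our proofs use the same outer induction. Oliviers and Vinnicombe (2026) and Chen (2026) give counterexamples for Monte Carlo control without search. Their MDPs have cycles, whereas ours do not.

Several guarantees exist for algorithms inspired by AlphaZero. Shah et al. (2019, 2020) use a different selection rule and regress on values produced by the search. Winnicki and Srikant (2023) use Monte Carlo evaluation with sufficiently deep lookahead. Ota et al. (2026) analyze a search-free regularized method on games of finite length. These results do not cover the loop in which visit counts train the prior that generates later visit counts. Sampled value iteration needs only polynomially many samples per state (Kearns and Singh, 1999), so the cost we find belongs to the algorithm and not to the learning problem. Related experiments appear in Boige et al. (2026) and Kong et al. (2026).

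Grill et al. (2020) show that PUCT visit counts approximate the solution of a regularized policy optimization problem. Lemmas 1 and 8 are estimates in that spirit. Danihelka et al. (2022) observe that AlphaZero can fail to improve its policy when the budget is too small to try every root action. In our example the budget is far larger than the number of actions. It is known that Monte Carlo targets include the cost of exploration (Willemsen et al., 2022), as in the Cliff-Walking example of Sutton and Barto (2018). This effect supplies the small initial error that we amplify.

Coquelin and Munos (2007) and Orseau and Munos (2024) prove lower bounds for tree search without training. Nau (1983) and Nguyen and Ramanujan (2024) study cases in which more search gives worse decisions. In those works the evaluations, and the priors if any, are fixed in advance. In Theorem 1 both are learned by the algorithm from unlimited data, so the construction must make training itself produce the misleading tables.

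## 4 Almost Sure Failure for Subexponential Budgets

We now state the main result.

**Theorem 1 (Failure of AlphaZero).** *Fix $c>0$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/2)$. There are constants $C$ and $N_0$ such that, for every $N\ge N_0$, there is an MDP with*

$$H\le C\log N,\qquad A\le C\sqrt{\log N},\qquad V^*(s_0)\ge1-\delta,$$

*on which Algorithm 1 with budget $N$, from any initialization, eventually satisfies the following.*

1. *The expected return obeys $y_k(s_0)\le\delta$.*
2. *The action maximizing $p_k(s_0,\cdot)$ is a fixed action after which every trajectory has return at most $\delta$. A search from $s_0$, with or without root noise, visits this action most often with probability at least $1-1/N$.*

*The same holds with the bound on $H$ replaced by a bound of $C\log^2N$ on the number of states, and with every random transition a fair coin flip.*

We will build two kinds of action. A *rise* looks better than its actual return once it receives a moderate number of simulations. A *drop* looks worse than its actual return once it receives a constant fraction of the budget. From a rise and a drop we construct a larger rise and a larger drop, and we iterate. A chain of large rises then leads the agent away from the optimal return.

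In this section and Appendix B, $N$ is large, and $O(\cdot)$ and $o(\cdot)$ may depend only on $c,\varepsilon,\delta$. Set

$$\sigma=10^{-5}\varepsilon,\quad\theta=10^{-8}\sigma,\quad\kappa=(c/40)^2,\quad\Lambda=(2000c)^2,\quad D=64\Lambda/\theta,$$

$$\ell=\lceil5\log N\rceil,\quad\tau=\frac{c\varepsilon}{2\sqrt N},\quad R=\lceil50c\sqrt\ell\rceil,\quad J=C_1R,\quad\beta_0=J\tau.$$

The integer constant $C_1$ is chosen in Lemma 7. We use scales $\beta\in[\beta_0,2/\ell]$. Uniformly over this range,

$$\ell=o(\beta^{-2}),\qquad\beta^{-2}=o(N),\qquad\sqrt N/\beta=o(N).\tag{3}$$

Every state will have at most $R+1$ actions, so Lemma 2 applies.

### 4.1 Profiles and Lotteries

The *profile* of an edge, or of a non-root node, is the function $F(n)$ giving the average of the first $n$ values returned to it. For a node labelled $x$, $F(1)=v_k(x)$. The profiles of a state or action are those of all its occurrences in the tree.

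A *corridor* is a chain of states, each with a single deterministic action of reward zero.

A *lottery* to a state $x$ is an action that reaches $x$ along one of $M$ equally likely routes, where $2\le M\le N$ is a power of two. Its intermediate states each have a single action of reward zero. We use two versions.

- A *wide* lottery passes through one of $M$ intermediate states.
- A *thin* lottery passes through $\log_2M$ layers of two states, choosing a state in each layer by a fair coin.

In both versions, the tree below a lottery edge has $M$ possible nodes labelled $x$ and fewer than $2M$ intermediate nodes.

For each lottery edge in a search, draw in advance the routes of its next $N$ simulations. Let $E$ be the event that the following hold for every lottery edge and every $n\le N$.

- **(E1)** Each route occurs between $n/(2M)-\ell$ and $2n/M+\ell$ times among the first $n$ draws.
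- **(E2)** If $M\ge N/\ell$ and $n\le M/2000$, at most $n/1000$ of the first $n$ draws give a route that has already occurred four times.

Given the tables and the root prior, $\Pr(E)\ge1-1/N$. To see this, note first that a search creates at most $N$ edges. A binomial variable $X$ with mean $m$ satisfies $\mathbb E\exp(X)\le\exp(2m)$ and $\mathbb E\exp(-X)\le\exp(-m/2)$. So (E1) fails with probability at most $2N^3\exp(-\ell)\le2N^{-2}$.

For (E2) with $n\ge\ell^2$, each draw repeats an earlier route with conditional probability at most $1/2000$. Hoeffding's inequality gives failure probability at most $N^{-5}$ for each edge and each $n$. For $n<\ell^2$, failure requires five equal routes among the first $\ell^2$ draws. This has probability at most $\ell^{10}/M^4=o(N^{-3})$ per edge. A union bound proves the claim.

**Definition.** A state or action has *type* $[\mu\to\nu;\,e;\,n_1,n_2,n_3]$ if eventually its expected return $y_k$ is within $e$ of $\mu$ and, on $E$, each of its profiles satisfies the following for $n\le n_3$:

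- $F(n)$ is within $e$ of the segment between $\mu$ and $\nu$;
- $|F(n)-\mu|\le e$ if $n\le n_1$;
- $|F(n)-\nu|\le e$ if $n\ge n_2$.

Adding a constant to the reward of an action *shifts* $\mu$ and $\nu$ by that constant. It does not affect the selection rule at any node below the action.

**Lemma 4 (Changing scale).**

*(a) Let $x$ have type $[\mu\to\nu;e;n_1,n_2,n_3]$ with $2\ell\le n_1\le n_2\le n_3$, and let $M\ge4N/n_3$. Then a lottery to $x$ has type $[\mu\to\nu;e';Mn_1/4,4Mn_2,N]$ for every $e'>e+|\mu-\nu|/\ell$.*

*(b) Suppose that eventually $|y_k(x)-\mu|\le e$ and, on $E$, every non-root node labelled $x$ spends its first $2\ell$ selections on an action whose profile is within $e$ of $\nu$ for $n\le2\ell$. Put a corridor of three states before $x$, and let $M$ be the largest power of two not exceeding $\sigma N/6000$. Then a lottery to this corridor has type $[\mu\to\nu;e';\theta N,\sigma N,N]$ for every $e'>e+|\mu-\nu|/1000$.*

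*Proof.* Every added state has expected return $y_k(x)$. By Lemma 2, all limit points of its table value, and of $v_k(x)$, are within $e$ of $\mu$. The strict inequalities on $e'$ absorb the remaining vanishing error.

(a) After $n$ simulations, (E1) shows that each node labelled $x$ has received between $n/(2M)-2\ell$ and $2n/M+\ell$ of them. The lower bound allows for the at most $\log_2M\le\ell$ simulations that stop early on its route. The count is therefore always at most $n_3$. It is at most $n_1$ if $n\le Mn_1/4$, and at least $n_2$ if $n\ge4Mn_2$.

The profile of the lottery is a weighted average of the profiles of these nodes and the values of intermediate states. When $n\ge4Mn_2$, the latter have total weight at most $2M/n\le1/\ell$. The three conditions follow.

(b) By (E1), each route is drawn at most $2N/M+\ell\le2\ell$ times. So the simulations that make a selection at $x$ return an average within $e$ of $\nu$. The others return the value of $x$ or of an added state.

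A simulation of the first kind needs four earlier simulations on its route. Since $\theta N\le M/2000$, (E2) bounds the fraction of these by $1/1000$ for $n\le\theta N$. There are at most $6M$ simulations of the second kind, which is a fraction at most $1/1000$ for $n\ge\sigma N$. ∎

### 4.2 Amplification

In this subsection, values and profiles are written as offsets from $1/2$.

- A **$\beta$-rise** is an action of type $[0\to6\beta;\ \beta/4;\ \kappa/\beta^2,\,D/\beta^2,\,N]$.
- A **$\beta$-drop** is an action of type $[8\beta\to\nu;\ \beta/4;\ \theta N,\,\sigma N,\,N]$ for some $\nu\in[0,4\beta]$.

The iteration starts from the next lemma, proved in Appendix B.

**Lemma 5 (Initial scale).** *A $\beta_0$-rise and a $\beta_0$-drop can be built from two lotteries and $O(\ell)$ further states with at most two actions each. Every trajectory starting with either action has total reward $1/2+o(1)$ or $1/2-\delta/4+o(1)$. The same holds for trajectories starting at any state of the construction.*

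We first offer a rise and a drop in the same state. At the root, the search exhausts the drop and prefers the rise. Inside the tree, with fewer simulations, it prefers the drop.

**Lemma 6 (A larger rise).** *Let $x$ have two actions, a $\beta$-drop $a$ and a $\beta$-rise $b$. Put $e=0.26\beta$. Then $x$ has type $[0\to8\beta;e;\kappa/\beta^2,\Lambda/\beta^2,\theta N]$. Moreover, eventually and on $E$, its profiles are within $e$ of $[0,8\beta]$ for all $n$, and within $e$ of $6\beta$ for $n\ge\varepsilon N/100$.*

*Proof.* We take $k$ large and argue on $E$, whose complement changes expected visit fractions by at most $1/N$. The profiles of $a$ and $b$ lie in an interval of length $9\beta$.

We first bound the prior of $a$ from above. Consider any node labelled $x$, root or not, with $P_b\ge\varepsilon/4$. By Lemma 1(a) with $w=9\beta$, we have $n_b\ge D/\beta^2$ after $O(\beta^{-2})$ selections. From then on, $q_b-q_a\ge\beta$ whenever $n_a\ge\sigma N$. Lemma 1(b) and (3) give

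$$n_a\le(\sigma+o(1))N.\tag{4}$$

By Lemmas 2 and 3, eventually $f_k(x,a)\le\sigma+o(1)$ and $p_k(x,a)\le2\sigma$. By (2) and Lemma 2, both $y_k(x)$ and $v_k(x)$ are eventually within $\beta/4+16\sigma\beta$ of $0$.

Next we bound the prior of $a$ from below. With probability at least $1/2$, the root has $P_a\ge\varepsilon/2$, and then $a$ is tried within $O(1)$ selections. Suppose such a search ends with $n_a\le\theta N$. Then $q_a-q_b\ge\beta$ at all times after $a$ is tried, so $n_b=o(N)$ by Lemma 1(b). This contradicts $n_a+n_b=N$. Hence $f_k(x,a)\ge(1-1/N)\theta/2$, and eventually $p_k(x,a)\ge\theta/3$.

Now consider a non-root node labelled $x$. Its prior satisfies $\theta/3\le P_a\le2\sigma$. After $m$ visits, $n_a+n_b=m-1$ and

$$mF(m)=v_k(x)+n_aF_a(n_a)+n_bF_b(n_b).$$

Thus $F(m)$ is always within $e$ of $[0,8\beta]$. It remains to examine three ranges of $m$.

*Suppose $m\le\kappa/\beta^2$.* The first selection is $b$, so afterwards $q_a-q_b\le9\beta$. If $a$ was last selected at time $t$, then (1) gives

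$$\frac{cP_a\sqrt t}{n_a}\ge\frac{cP_b}{\sqrt t}-9\beta\ge\frac{c}{2\sqrt t},$$

because $P_b\ge3/4$ and $9\beta\sqrt t\le c/4$. Therefore $n_a\le4\sigma m$, and $|F(m)|\le\beta/4+48\sigma\beta\le e$.

*Suppose $\Lambda/\beta^2\le m\le\theta N$.* Since $P_a\ge\theta/3$, action $a$ is tried within $O(1)$ selections. After that, $q_a-q_b\ge\beta$. Lemma 1(b) gives $1+n_b\le O(1)+c\sqrt m/\beta\le m/1000$. Hence $|F(m)-8\beta|\le\beta/4+9\beta/1000\le e$.

*Suppose $m\ge\varepsilon N/100=1000\sigma N$.* By (4), $1+n_a\le m/900$, and so $n_b\ge D/\beta^2$. Hence $|F(m)-6\beta|\le\beta/4+7\beta/900\le e$. ∎

To obtain a larger drop, we let $x$ compete with many identical actions. Together they receive most of the learned probability, but the action leading to $x$ has the largest single prior. A node with few simulations therefore sees only $x$.

**Lemma 7 (A larger drop).** *Let $x$ be as in Lemma 6. Let $x'$ have an action $b$ leading to $x$ with reward zero, and $R$ stopping actions that end the episode with value $7\beta$. Choose $C_1$ sufficiently large. Then eventually $|y_k(x')-7\beta|\le0.26\beta$ and, on $E$, every non-root node labelled $x'$ spends its first $2\ell$ selections on $b$.*

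*Proof.* The profiles of $b$ are those of $x$. We establish three bounds on $p_k(x',\cdot)$.

*First, eventually $p_k(x',b)\le\varepsilon/50$.* With probability at least $R/(R+1)$, some stopping action has root prior at least $\varepsilon/(R+1)$. It is then tried within $O(R^2)$ selections. On $E$, its value exceeds $q_b$ by at least $\beta/2$ whenever $n_b\ge\varepsilon N/100$. Lemma 1(b) gives $f_k(x',b)\le\varepsilon/100+o(1)$. Lemma 2 gives the bound on the prior, and (2) gives the claim about $y_k(x')$.

*Second, eventually $p_k(x',b)\ge\theta/2$.* Suppose that $P_b\ge\lambda:=\theta\varepsilon/(4R)$ at the root and that $E$ holds. By Lemma 1(a) with $w=9\beta$, we have $n_b\ge\Lambda/\beta^2$ after

$$T=O(R^2/\beta^2)=O(N/C_1^2)$$

selections. The implied constants do not depend on $C_1$, so we can choose $C_1$ to make $T\le N/4$.

If the search ended with $n_b\le\theta N$, then after time $T$ every stopping action would trail $b$ by at least $\beta/2$. By Lemma 1(b), the stopping actions would receive at most $N/4+o(N)$ selections in total, which is impossible. Hence $n_b>\theta N$.

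The noise alone gives $P_b\ge\lambda$ with probability at least $1/(R+1)$. So eventually $p_k(x',b)\ge\theta/(2R)$. From then on $P_b\ge\lambda$ for every value of the noise, so $f_k(x',b)\ge(1-1/N)\theta$. Lemma 2 gives the bound.

*Third, eventually $p_k(x',i)\le7/R$ for every stopping action $i$.* Suppose a root search ends with $n_i\ge\sqrt N$, and consider the last selection of $i$. By (1), every stopping action $j$ tried by that time satisfies $P_jn_i\le P_i(1+n_j)$. Every untried one satisfies $P_j=O(N^{-1/4})$. The first bound gives

$$1-P_b\ge1-\varepsilon/50-\varepsilon\eta_b\ge0.49.$$

Summing over the tried actions $j$, and allowing for the case $n_i<\sqrt N$, we obtain

$$\frac{n_i}{N}\le N^{-1/2}+(1+o(1))\frac{P_i}{1-P_b}.$$

Since $\mathbb E\eta_i=\mathbb E\eta_b=1/(R+1)=o(1)$, taking expectations gives

$$f_k(x',i)\le(1-\varepsilon/2)\,p_k(x',i)+3\varepsilon/R.$$

Lemma 2 now implies $\limsup_kp_k(x',i)\le6/R$.

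For large $N$ we have $\theta/2>7/R$, so a non-root node selects $b$ first. On $E$, the actual value of $q_b$ is then $1/2+o(1)\ge1/3$. By Lemma 1(c), no stopping action is tried before time $(R/(21c))^2>2\ell$. ∎

### 4.3 Proof of Theorem 1

We first iterate the two lemmas. Suppose we have a $\beta$-rise and a $\beta$-drop with $\beta<1/\ell$. Put $\beta^+=4\beta/3$, and construct $x$ and $x'$ as above.

Apply Lemma 4(a) to $x$, with $M$ the least power of two that is at least $4/\theta$. The profile of the resulting lottery increases by $8\beta=6\beta^+$, and its error can be taken to be $\beta/3=\beta^+/4$. Also,

$$\frac{M\kappa}{4\beta^2}\ge\frac{\kappa}{(\beta^+)^2},\qquad\frac{4M\Lambda}{\beta^2}\le\frac{32\Lambda}{\theta\beta^2}\le\frac{D}{(\beta^+)^2}.$$

So this lottery is a $\beta^+$-rise.

Apply Lemma 4(b) to $x'$. Its hypotheses follow from Lemmas 6 and 7, since $2\ell\le\kappa/\beta^2$. The profile of the resulting lottery decreases by $7\beta=5.25\beta^+$, again with error $\beta^+/4$. After a shift of size $O(\beta)$, it is a $\beta^+$-drop.

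Starting from Lemma 5, $O(\log N)$ rounds produce a $\beta$-rise with $1/\ell\le\beta<2/\ell$. Fix this $\beta$, and discard the last drop, which is not used. We now write actual values instead of offsets. Let $b(\mu)$ be the final rise, shifted to have type

$$[\mu\to\mu+6\beta;\ \beta/4;\ \kappa/\beta^2,\,D/\beta^2,\,N].$$

The shifts made in the rounds form a geometric series with sum $o(1)$. Hence every trajectory starting with $b(\mu)$ has return in

$$[\mu-\delta/4-o(1),\ \mu+o(1)].\tag{5}$$

We next build a chain of rises. Put $\mu_j=1-\delta-3j\beta$, and let $j^*=O(\ell)$ be the first index with $\mu_{j^*}\le\delta/2$. State $x_0$ has one action, which ends the episode with reward $\mu_0$. For $1\le j\le j^*$, state $x_j$ has two actions:

- the rise $b=b(\mu_j)$;
- a lottery $a$ to $x_{j-1}$, with $N/2<M\le N$.

Set $s_0=x_{j^*}$. By Lemma 5 and (5), all returns from all states lie in $[0,1]$. Always choosing $a$ shows that $V^*(s_0)\ge1-\delta$.

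We claim that $x_j$ has type $[\mu_j\to\mu_j;\beta/2;2\ell,2\ell,2\ell]$. This is clear for $j=0$. Suppose it holds for $j-1$. By Lemma 4(a), eventually the expected return of $a$, and on $E$ all its profiles, are within $\beta$ of $\mu_j+3\beta$.

If $P_b\ge\varepsilon/4$, Lemma 1(a) gives $n_b\ge D/\beta^2$ after $O(\ell^4)$ selections. From then on $q_b-q_a\ge\beta$ on $E$, and Lemma 1(b) gives

$$n_a=O(\ell\sqrt N).\tag{6}$$

By Lemmas 2 and 3, both $f_k(x_j,a)$ and $p_k(x_j,a)$ are eventually $O(\ell/\sqrt N)$. So $y_k(x_j)$ and $v_k(x_j)$ are eventually within $\beta/4+o(\beta)$ of $\mu_j$.

At a non-root node labelled $x_j$, action $b$ is selected first, and then $q_b\ge\delta/4$. By Lemma 1(c), the first $2\ell$ selections are all $b$. Since $2\ell\le\kappa/\beta^2$, the claim follows.

For $j=j^*$, the claim gives $y_k(s_0)\le\delta/2+\beta/2\le\delta$. The second assertion of the theorem follows from (5), (6) and the bound on $p_k(s_0,a)$.

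Finally, the MDP contains $O(\log N)$ lotteries and $O(\log N)$ other states. Wide lotteries give $H=O(\log N)$. Thin lotteries give $O(\log^2N)$ states and use only fair coins. In both cases $A=R+1=O(\sqrt{\log N})$. ∎

The proof uses the update rule only through Lemma 2. It therefore also applies to an ideal learner that sets $p_{k+1}=f_k$ and $v_{k+1}=y_k$ at every state. Exploring starts do not help for the same reason. The first MDP can also be unrolled into a tree without changing $H$, $A$ or the proof, so merging transpositions does not remove the exponential dependence on $H$.

## 5 Almost Sure Near-Optimality for Exponential Budgets

We now return to general MDPs and games.

**Theorem 2 (An exponential budget suffices).** *There is a constant $K$, depending only on $c$ and $\varepsilon$, with the following property. Consider any MDP or turn-based zero-sum game as in Section 2. Let $\delta\in(0,1)$ and*

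$$N\ge K\,(40^HA/\delta)^{13}.$$

*Then, from any initialization, eventually $|v_k(s)-V^*(s)|\le\delta$ and $|y_k(s)-V^*(s)|\le\delta$ for all $s$. Moreover, eventually the policy $s\mapsto\arg\max_ap_k(s,a)$ guarantees either player the value of the game up to $\delta$ against every opponent.*

*Proof.* Write $\Delta(s,a)=|Q^*(s,a)-V^*(s)|$ for the gap of an action, and set

$$\gamma_h=\frac\delta8\,20^{h-H},\qquad\Gamma_h=\sum_{i=1}^h\gamma_i,\qquad n_0=\Big\lceil\frac{8H^2\log N}{\gamma_0^2}\Big\rceil,$$

$$\rho=\frac{\gamma_0^2}{2A^2n_0+c},\qquad\lambda=\frac{\varepsilon}{3A^2},\qquad T=\Big\lceil\frac{K_cn_0^2}{\lambda^2}\Big\rceil.$$

Let $X=AH/\gamma_0$, so that $X\le8\cdot40^HA/\delta$. We have $n_0=O(X^2\log N)$, $1/\rho=O(X^4\log N)$ and $T=O(X^8\log^2N)$, with constants depending only on $c$ and $\varepsilon$. For $K$ large enough, Lemma 2 therefore applies and

$$T+An_0+c\sqrt N/\gamma_0+1\le\rho N/2.\tag{7}$$

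Consider a simulation that passes through an edge $(u_0,a_0)$, continues along $u_1,a_1,\dots$, and stops at $u_j$. The value $G$ returned to the edge satisfies

$$G-Q^*(u_0,a_0)=Z+\sum_{i=1}^{j-1}\big[Q^*(u_i,a_i)-V^*(u_i)\big]+\big[v_k(u_j)-V^*(u_j)\big],\tag{8}$$

where

$$Z=\sum_{i=0}^{j-1}\big[r(u_i,a_i)+V^*(u_{i+1})-Q^*(u_i,a_i)\big].$$

Given the history up to the selection of the edge, $Z$ has mean zero and $|Z|\le H$. Let $E'$ be the event that, for every edge and every $n\ge n_0$, its first $n$ values of $Z$ have average at most $\gamma_0$ in absolute value. Index the at most $N$ edges in order of creation, and pad their sequences with zeros. Azuma's inequality gives $\Pr(E')\ge1-2N^{-2}\ge1-1/N$, conditionally on the tables and the root prior.

We prove by induction on $h$ that every state $s$ of height $h$ eventually satisfies:

1. $|y_k(s)-V^*(s)|\le7\Gamma_h$ and $|v_k(s)-V^*(s)|\le7\Gamma_h+\gamma_0$.
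2. The actions with gap above $6\gamma_h$ have total probability at most $\rho$ under $p_k(s,\cdot)$.
3. On $E'$, at every non-root node labelled $s$ and at all times, the selections made so far have average gap at most $10\gamma_h$.

The terminal state is immediate. Suppose the statements hold below height $h$, and write $\gamma=\gamma_h$. A simulation passes through at most one node of each height. So (8) shows that, on $E'$, every edge out of $s$ with at least $n_0$ selections estimates $Q^*$ with error at most

$$\gamma_0+10\Gamma_{h-1}+(7\Gamma_{h-1}+\gamma_0)\le\gamma.\tag{9}$$

Consider a search from $s$ in which some action $a$ has $P_a\ge\lambda$. By Lemma 1(a), $n_a\ge n_0$ after $T$ selections. By (7), (9) and Lemma 1(b), the actions with gap above $\Delta(s,a)+3\gamma$ receive an expected fraction at most $\rho/2$ of the selections.

We apply this observation twice. With probability at least $1/A$, the noise gives a fixed optimal action a prior of at least $\varepsilon/A$. Hence the actions with gap at most $3\gamma$ have $f_k$-probability at least $1/(2A)$, and eventually $p_k$-probability at least $1/(3A)$. One of them then has $P_a\ge\lambda$ for every value of the noise. It follows that the actions with gap above $6\gamma$ eventually have $f_k$-probability at most $\rho/2$.

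Lemma 2 now gives statement 2. The expected gap of the action played is at most $6\gamma+\rho/2\le7\gamma$, so (2) and Lemma 2 give statement 1.

For statement 3, use statement 2 to choose an action $a$ with gap at most $6\gamma$ and prior at least $1/(2A)$. Let $B$ be the set of actions with gap above $9\gamma$, so $P(B)\le\rho$. By Lemma 1(c), no action of $B$ is selected until

$$1+n_a\ge\frac1{2A\rho}\ge1+n_0.$$

Thus, after $m$ selections, either none were in $B$ or $m\ge1/(2A\rho)$. In the second case, (9) and Lemma 1(b) bound the number in $B$ by

$$An_0+\frac{c\rho\sqrt m}{\gamma}\le\Big(2A^2n_0+\frac c{\gamma_0}\Big)\rho m\le\gamma_0m.$$

Gaps are at most one, so the average gap is at most $10\gamma$. This completes the induction.

Since $7\Gamma_H+\gamma_0\le\delta$, the value bounds follow. Since $\rho<1/A$, an action of largest prior at height $h$ has gap at most $6\gamma_h$. A player who always takes such an action loses at most $6\Gamma_H\le\delta$ relative to the value of the game. ∎

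The two theorems determine the order of the logarithm of the required budget.

**Corollary 1.** *Fix $c$, $\varepsilon$ and $\delta\in(0,1/2)$. Let $N^*(H)$ be the least integer such that every budget $N\ge N^*(H)$ eventually gives $|y_k(s_0)-V^*(s_0)|\le\delta$ on all MDPs with horizon and number of actions at most $H$. Then $N^*(H)=2^{\Theta(H)}$. The same holds for turn-based zero-sum games.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with accuracy parameter $1/4$ and $N=\lfloor\exp(H/C)\rfloor$. ∎

## 6 Conclusion

We have shown that tabular AlphaZero with a fixed budget becomes nearly optimal on all finite acyclic MDPs and turn-based stochastic games, provided the budget is exponential in the horizon. We have also shown that unlimited training does not remove this requirement.

The lower bound is a worst-case asymptotic statement with very large constants, and it makes no prediction about chess or Go. It uses random transitions, and it is open whether a superpolynomial bound holds for deterministic problems with real-valued rewards. Our analysis also does not cover variants that reuse subtrees, act greedily during training, or train on search values. It would be useful to know which of these variants, if any, achieves every fixed accuracy with a polynomial budget.

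# Supplementary Materials

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) By increasing $K_c$, we may assume that $n$ is an integer. Consider the counts after $T$ selections. Suppose that $q_b-q_a\le w$ for all actions $b$ at all times $t\in(T/2,T]$.

The actions selected during this period have counts summing to at least $T/2$ and priors summing to at most one. So one of them, $b$, has $P_b/n_b\le2/T$. Applying (1) at its last selection gives

$$\frac{\lambda}{1+n_a}\le\frac{w\sqrt2}{c\sqrt T}+\frac2T.$$

If $T>4n/\lambda+8(wn/(c\lambda))^2$, the right side is less than $\lambda/n$, and so $n_a\ge n$.

A partial sum of rewards is a difference of two returns. Hence all $q$-values lie in $[-1,2]$, and taking $w=3$ proves the first statement. For the second, also take $T$ to be at least twice the time needed to try $a$ once, which is $O(\lambda^{-2})$. The stated $w$ is then valid throughout the second half.

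(b) The actions of $B$ last selected by time $T$ have total count at most $T$. For any other selected $b\in B$, consider its last selection, at time $t\le m$. If its previous count was below $n$, then $n_b\le\lceil n\rceil$. Otherwise (1) gives $cP_b\sqrt t/n_b\ge\gamma$. Summing these bounds proves the claim.

(c) At the first selection, all $q$-values and counts are zero. When an untried $b$ is selected, (1) gives $cP_b\sqrt t\ge q_a+cP_a\sqrt t/(1+n_a)$. Drop either term on the right. ∎

*Proof of Lemma 2.* By exchangeability, each action has noise coordinate at least $1/A$ with probability at least $1/A$. By Lemma 1(a), it is then selected at the root. So each action is played with probability at least $1/(AN)$, whatever the tables are. Each state is therefore reached in each episode with conditional probability bounded away from zero. Hence it is visited infinitely often.

Index the updates of $s$ by $j$. Conditionally on the history up to the $j$-th arrival at $s$, the targets $\pi_s$ and $G$ have means $f_k(s,\cdot)$ and $y_k(s)$, where $k$ is the current episode. Each table entry is thus the sum of a weighted average of these means and a term

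$$W_j=(1-\omega_j)W_{j-1}+\omega_j\xi_j,$$

where $\xi_j$ is a bounded martingale difference sequence. Any such recursion with $\omega_j\in[0,1]$, $\sum\omega_j=\infty$ and $\sum\omega_j^2<\infty$ tends to zero almost surely (Tsitsiklis, 1994, Lemma 1). In the weighted average, the weight of any fixed initial segment tends to zero. This proves the statement about limit points.

Finally, $\omega_1=1$ implies that after its first update $v(s)$ is a convex combination of returns from $s$. Once every state has been updated, each value returned in a search is a convex combination of complete returns, and so lies in $[0,1]$. ∎

*Proof of Lemma 3.* With probability at least $1/2$, the noise gives $P_b\ge\varepsilon/2$. Hence eventually $f_k(s,b)\ge3/8$. By Lemma 2, eventually $p_k(s,b)\ge1/4$, and then $P_b\ge(1-\varepsilon)/4\ge\varepsilon/4$. ∎

## B Proof of Lemma 5

We first compute how often the root noise causes an inferior action to be played. The answer is about $\tau/\Delta$ for an action that is worse by $\Delta$, so its expected cost is about $\tau$.

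**Lemma 8 (Cost of exploration).** *Let $s$ have two actions $a,b$, where $a$ ends the episode with reward $1/2-\Delta\ge0$. Suppose that eventually every profile of $b$ is within $\xi\Delta$ of $1/2$ for $n\ge N^{1/8}$. If $\xi\to0$ and $\Delta\sqrt N\to\infty$, then eventually*

$$f_k(s,a)=\frac\tau\Delta\big(1+O(\zeta)\big),\qquad\text{where }\zeta=\xi+\frac1{\Delta\sqrt N}+N^{-1/4}.$$

*Proof.* If $P_b\ge\varepsilon/4$, parts (a) and (b) of Lemma 1 give

$$n_a\le O(N^{1/4})+\frac{cP_a\sqrt N}{(1-\xi)\Delta}.\tag{10}$$

By Lemmas 2 and 3, eventually (10) holds in every search from $s$, and $p_k(s,a)=O(1/(\Delta\sqrt N))$. Thus $\mathbb EP_a=\varepsilon/2+O(\zeta)$.

The last selection of $b$ occurs at a time $t\ge n_b=(1-O(\zeta))N$. Its score is then at most $1/2+\xi\Delta+2c/\sqrt N$. If $a$ has been tried by that time, (1) gives

$$\frac{cP_a\sqrt t}{1+n_a}\le(1+\xi)\Delta+\frac{2c}{\sqrt N}.$$

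If it has not, (1) gives $P_a\sqrt N=O(1)$. In both cases,

$$n_a\ge(1-O(\zeta))\frac{cP_a\sqrt N}{\Delta}-O(1/\Delta).$$

Take expectations here and in (10), and divide by $N$. ∎

*Proof of Lemma 5.* Put $g=\delta/4$. For $L=O(\ell)$, define a *cliff* with states $u_1,\dots,u_L$, each with two actions.

- *Fall* ends the episode with reward $1/2-g$.
- *Walk* leads from $u_i$ to $u_{i-1}$ with reward zero. From $u_1$ it ends the episode with reward $1/2$.

We claim that eventually every profile of Walk at $u_i$ is within $gN^{-1/4}$ of $1/2$, and that

$$f_k(u_i,\mathrm{Fall})=\frac\tau g\big(1+O(N^{-1/4})\big).\tag{11}$$

By Lemma 8, the first statement implies the second, with a constant independent of $i$.

Suppose both statements hold for all $j<i$. At these states, eventually $p_k(u_j,\mathrm{Fall})\le2\tau/g$ and $v_k(u_j)\in[1/2-2L\tau,1/2]$. A non-root node labelled $u_j$ selects Walk first, and afterwards Walk leads by at least $g/2$. By Lemma 1(b), the node selects Fall at most $4c\tau\sqrt m/g^2$ times in $m$ selections. There are at most $L$ such nodes below a Walk edge at $u_i$. Its profile therefore satisfies

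$$0\le\tfrac12-F(n)\le2L\tau+O(L\tau/\sqrt n)\le gN^{-1/4}.$$

This proves the claim by induction.

By (2) and (11), each state of the cliff lowers the expected return by $\tau(1+O(N^{-1/4}))$. So eventually $y_k(u_i)$ and $v_k(u_i)$ equal $1/2-i\tau+o(\tau)$, uniformly in $i$.

Put a corridor of $2\ell$ states before $u_L$, and call its first state $w_L$. At most $2\ell+L$ simulations through a node labelled $w_L$ stop at a nonterminal state. Together with the bound on falls, this shows that eventually its profile satisfies

$$F(n)=\tfrac12-L\tau+o(\tau)\qquad(n\le2\ell),\tag{12}$$

$$0\le\tfrac12-F(n)\le(L\tau+o(\tau))\min\Big\{1,\frac{2\ell+L}{n}\Big\}+O\Big(\frac{L\tau}{\sqrt n}\Big)\qquad(n\ge2\ell).\tag{13}$$

*The rise.* Take $L=6J=O(\sqrt\ell)$. By (12) and (13), $w_L$ has type

$$[\tfrac12-6\beta_0\to\tfrac12;\ \beta_0/5;\ 2\ell,\,200\ell,\,N].$$

Let $M$ be the least power of two with $M\ell/2\ge\kappa/\beta_0^2$. By (3), $4\le M\le N$. Also $800M\ell\le3200\kappa/\beta_0^2\le D/\beta_0^2$. Lemma 4(a), followed by a shift of $6\beta_0$, gives a $\beta_0$-rise.

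*The drop.* Take $L=R(6J+1)=O(\ell)$, and put $\nu=1/2-L\tau$. Let $x$ have an action $b$ leading to $w_L$ with reward zero, and an action $a$ ending the episode with reward $1/2-R\tau$.

By (13), Lemma 8 applies with $\Delta=R\tau$. It gives $f_k(x,a)=(1+o(1))/R$ eventually. By (2),

$$y_k(x)=\nu+(1+o(1))\frac{(L-R)\tau}{R}+o(\tau)=\nu+6\beta_0+o(\beta_0).$$

Eventually $p_k(x,a)\le2/R$. By Lemma 1(c), a non-root node labelled $x$ then spends its first $2\ell$ selections on $b$. By (12), the profile of $b$ during these selections is $\nu+o(\beta_0)$. Lemma 4(b) gives an action of type

$$[\nu+6\beta_0\to\nu;\ \beta_0/4;\ \theta N,\,\sigma N,\,N].$$

After a shift of $L\tau+2\beta_0$, it is a $\beta_0$-drop.

Both shifts are $o(1)$, and every action that ends the episode has reward $1/2$, $1/2-R\tau$ or $1/2-\delta/4$. The construction uses two lotteries and $O(\ell)$ further states, as claimed. ∎
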